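# A short proof of the equivalence of two linear programs for composite-action Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite-action Markov decision process makes a deterministic switch and then a random transition in each period. Zhang, Li, Yan and Zhang showed that, for finite state and action sets, its traditional linear program can be replaced by a contracted one that treats the two decisions separately. Their proof assumes that every switch is available, that switching rewards satisfy a triangle inequality, and that staying put has reward zero. We give a shorter proof under the same assumptions. The contracted feasible set lies inside the traditional one, and one Bellman update sends any traditional feasible point to a contracted feasible point below it. The equivalence follows without the Bellman equation, the value function or a contraction argument. For a discount factor in $(0,1)$, we also verify that the common solution is the optimal value function.

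**Mathematics Subject Classification.** 90C40, 90C05.

**Keywords.** Markov decision process, linear programming, composite action, optimal switching, monotone operator.

## 1. Introduction

A finite discounted Markov decision process can be solved by a linear program with one constraint per state-action pair; see Puterman [8]. When an action has several components, this program is large, and it is natural to separate them. De Ghellinck and Eppen [3] obtained a reduced program for a class of separable problems. Denardo [4] treated separable problems through an equivalent second decision process. Bertsekas [1] chose the components one at a time, at the price of additional states. Zhang *et al.* [10] considered a switch followed by a random transition, and separated the two without adding variables. Their main result, [10, Thm. 4.3], is the subject of this paper. Their proof is the only one we know. It identifies the optimum of the traditional program with the value function, expands the Bellman equation, and follows a maximizing switch.

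Closely related arguments occur in optimal switching and impulse control. Gassiat *et al.* [5] used a triangle condition on switching costs to make a backward recursion explicit. Martyr [6] showed, for a finite horizon and signed costs with a strict triangle inequality, that the explicit recursion solves the associated system of stopping problems. Christensen [2] characterized impulse-control values as smallest superharmonic functions satisfying an intervention inequality. He also showed that a strict triangle inequality excludes a second intervention immediately after a maximizing one.

We compare the two feasible sets directly, under the assumptions used in [10]: finite sets, available switches, the triangle inequality and a free null switch. With $M$ and $N$ the operators of the two decisions, the traditional constraint is $V\ge MNV$, and the contracted constraints are $V\ge MV$ and $V\ge NV$. The key step is that $MNV$ satisfies the contracted constraints for *every* $V$ satisfying the traditional one. Nothing about the optimum has to be known in advance.

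The ingredients are classical. Merging two switches into one is the idea behind [2, 5, 6, 10], and $M$ has the form of the Lipschitz extension formula of McShane [7]. Improving a supersolution by applying a monotone map to it is standard in dynamic programming [8] and in the proof of Tarski's fixed-point theorem [9]. Our contribution is the short proof obtained by combining them.

Section 2 describes the process and Section 3 the two programs. Section 4 gives the proof and compares it with the original one. Section 5 concludes.

## 2. The composite-action model

### 2.1. Formulation

We use the model of [10] in lighter notation. A state is a pair $(x,y)$ in the finite set $S=S_1\times S_2$. At $(x,y)$ the controller chooses $a\in A_1(x)$ and $b\in A_2(y)$, where all these sets are finite and nonempty. The two sub-actions take effect in order.

- The *switch* $a$ earns $r_1(x,y;a)$ and replaces $x$ by $x'=H(x,a)$.
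- The sub-action $b$ then earns $r_2(x',y;b)$ and replaces $y$ by $z$ with probability $P(z\mid x',y;b)$.

Rewards are real numbers of either sign. Let $s_t$ be the state in period $t$ and $R_t$ the sum of the two rewards in that period. For $0<\beta<1$, the value of a policy $\pi$ and the optimal value function are

$$
V_\pi(s)=E_\pi\Big[\sum_{t\ge0}\beta^tR_t\,\Big|\,s_0=s\Big],\qquad V_\beta(s)=\sup_\pi V_\pi(s).
$$

Policies may be randomized and may depend on the history.

### 2.2. An example

In the queueing system of [10], $x$ is the working mode of a station and $y$ lists the queue lengths. The switch selects a new mode $x'$ at a cost $c(x,x')$, so $r_1=-c(x,x')$, and $b$ selects a job. The conditions of Theorem 4.2 below hold when every mode change is allowed, $c(x,x)=0$, and $c(x,x'')\le c(x,x')+c(x',x'')$.

## 3. The two linear programs

Both programs minimize $f(V)=\sum_{s\in S}V(s)$ over $V\in\mathbb R^S$. Throughout, $x'=H(x,a)$, and constraints are imposed for all $(x,y)\in S$, $a\in A_1(x)$ and $b\in A_2(y)$.

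- *Traditional linear programming model (TLPM):*

$$
V(x,y)\ge r_1(x,y;a)+r_2(x',y;b)+\beta\sum_zP(z\mid x',y;b)V(x',z).\tag{3.1}
$$

- *Contracted linear programming model (CLPM):*

$$
\begin{aligned}
V(x,y)&\ge r_1(x,y;a)+V(x',y),\\
V(x,y)&\ge r_2(x,y;b)+\beta\sum_zP(z\mid x,y;b)V(x,z).
\end{aligned}\tag{3.2}
$$

At each state, the first has $|A_1(x)|\,|A_2(y)|$ constraints and the second has $|A_1(x)|+|A_2(y)|$.

For $U\in\mathbb R^S$, define

$$
\begin{aligned}
(MU)(x,y)&=\max_{a\in A_1(x)}\{r_1(x,y;a)+U(x',y)\},\\
(NU)(x,y)&=\max_{b\in A_2(y)}\Big\{r_2(x,y;b)+\beta\sum_zP(z\mid x,y;b)U(x,z)\Big\}.
\end{aligned}
$$

Vectors are compared coordinatewise. Both operators are monotone, since the coefficients of $U$ are nonnegative. Maximizing the right-hand sides of (3.1) and (3.2), over $b$ first in (3.1), turns the constraints into

$$
\text{TLPM:}\quad V\ge MNV,\qquad\qquad\text{CLPM:}\quad V\ge MV\ \text{ and }\ V\ge NV.
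$$

## 4. Analysis of the two programs

### 4.1. Feasible and optimal solutions

The first statement is [10, Thm. 4.1], with the same one-line reason.

**Theorem 4.1.** *Every feasible solution of the CLPM is feasible for the TLPM.*

*Proof.* If $NV\le V$ and $MV\le V$, then $MNV\le MV\le V$. □

The next statement goes in the opposite direction and applies to all feasible points. Conditions (1) and (2) are those of [10, Thm. 4.2]. Condition (0) is the convention adopted in the proof of that theorem, and it cannot be omitted (Section 4.2).

**Theorem 4.2.** *Assume the following for every $(x,y)\in S$.*

*(0) Some $a^0\in A_1(x)$ has $H(x,a^0)=x$ and $r_1(x,y;a^0)=0$.*

*(1) Every element of $S_1$ equals $H(x,a)$ for some $a\in A_1(x)$.*

*(2) If $a,a''\in A_1(x)$, $x'=H(x,a)$, $a'\in A_1(x')$ and $H(x,a'')=H(x',a')$, then*

$$
r_1(x,y;a)+r_1(x',y;a')\le r_1(x,y;a'').
$$

*If $V$ is feasible for the TLPM, then $W=MNV$ is feasible for the CLPM and $W\le V$.*

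*Proof.* For every $U\in\mathbb R^S$,

$$
U\le MU\qquad\text{and}\qquad MMU\le MU.\tag{4.1}
$$

The first inequality follows by choosing $a^0$. For the second, $(MMU)(x,y)$ is the largest of the numbers $r_1(x,y;a)+r_1(x',y;a')+U(H(x',a'),y)$. By (1), a single switch $a''$ leads from $x$ to $H(x',a')$, and by (2) its reward is at least the sum of the two rewards. So each of these numbers is at most $(MU)(x,y)$.

Feasibility of $V$ says that $W\le V$. Monotonicity of $N$, and (4.1) with $U=NV$, now give

$$
NW\le NV\le MNV=W,\qquad MW=MMNV\le MNV=W.\qquad\square
$$

The main theorem follows.

**Theorem 4.3.** *Under conditions (0)–(2), the CLPM and the TLPM have the same optimal solutions. Each of them satisfies $V=MNV$.*

*Proof.* Let $V$ be optimal for the CLPM. It is TLPM-feasible by Theorem 4.1. For any TLPM-feasible $U$, Theorem 4.2 gives

$$
f(V)\le f(MNU)\le f(U).
$$

Hence $V$ is optimal for the TLPM.

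Conversely, let $V$ be optimal for the TLPM. By Theorems 4.2 and 4.1, $MNV$ is feasible for both programs and $MNV\le V$. Optimality forces $MNV=V$. Thus $V$ belongs to the smaller feasible set, that of the CLPM, and so is optimal there too. □

The first paragraph of this proof already gives [10, Thm. 4.3], and the second gives [10, Thm. 4.2]. The authors of [10] then pass to optimal state values by quoting the classical fact that $V_\beta$ solves the TLPM [8]. To be self-contained, we include the standard verification argument.

**Corollary 4.4.** *Under conditions (0)–(2) and for $0<\beta<1$, the function $V_\beta$ is the unique optimal solution of each program.*

*Proof.* Let $V$ satisfy (3.1). Under any policy $\pi$, the number $V(s_t)$ is at least the conditional expectation of $R_t+\beta V(s_{t+1})$ given the history up to $s_t$. Therefore

$$
V(s)\ge E_\pi\Big[\sum_{t<n}\beta^tR_t+\beta^nV(s_n)\,\Big|\,s_0=s\Big].\tag{4.2}
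$$

Letting $n\to\infty$ gives $V\ge V_\pi$, and hence $V\ge V_\beta$.

The TLPM feasible set is thus bounded below. It is also closed and contains all large constant vectors, so $f$ attains a minimum on it. Any minimizer $V$ satisfies $V=MNV$ by Theorem 4.3, so at each state some pair $(a,b)$ gives equality in (3.1). The stationary policy $\pi$ using these pairs gives equality in (4.2). Hence $V=V_\pi\le V_\beta$, and $V=V_\beta$. Theorem 4.3 transfers the conclusion to the CLPM. □

### 4.2. Comparison with the original proof

The proof in [10] uses two results of discounted dynamic programming: the TLPM optimum is the value function, and the value function solves the Bellman equation. It then checks the contracted constraints at that one vector, in its formulas (4.3)–(4.18). Rewriting that calculation with $M$ and $N$ shortens it, but still requires the equation $V=MNV$ as an input.

Theorem 4.2 removes this input. It starts from the inequality $V\ge MNV$, which is simply the constraint of the program. The single comparison $NW\le NV$ does the work of the two quoted results, and the Bellman equation becomes a conclusion.

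In particular, Theorems 4.1–4.3 use no property of $N$ except monotonicity, and no property of $f$ except that it strictly increases in each coordinate. Under (0)–(2), the same proofs apply to any such $N$ and $f$, although both sets of optimal solutions may then be empty. Probability and the restriction $\beta<1$ enter only in Corollary 4.4.

Finally, condition (0) adds nothing to what [10] uses. A null switch is part of the model there, and its reward is set to zero just before formula (4.16), where this is presented as a harmless normalization. It must be read as a hypothesis. Take one state and one sub-action of each kind, with $r_1=-1$ and $r_2=0$. Conditions (1) and (2) hold. The TLPM constraint is $V\ge-1+\beta V$, with optimum $-1/(1-\beta)$. The CLPM constraints are $V\ge V-1$ and $V\ge\beta V$, with optimum $0$. So the theorem is false if (0) is dropped.

## 5. Conclusions

For a finite composite-action process with all switches available, a triangle inequality and a free null switch, the two linear programs have the same optimal solutions. The reason is that the contracted feasible set lies inside the traditional one and contains a point below each of its points. One Bellman update produces that point. For $0<\beta<1$, the common solution is unique and equals the optimal value function.
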